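# An Instance-Optimal Empirical PAC-Bayes Bound for Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Jin, Li and Zhou [1] proved a PAC-Bayes bound for multivariate linear regression on Gaussian data. Their bound depends on the unknown data distribution and requires an exponential moment of the prior. Under the same data assumption, we prove a bound that is computed from the sample, holds for every prior, and has no explicit dependence on the number of inputs or outputs. Its leading term agrees, including the constant, with that of the best oracle bound we know. We also prove a lower bound for all empirical certificates. It matches our bound up to a universal factor, for every residual mean and covariance and for complexities up to the square of the sample size $m$. The two results identify a sharp threshold: with $r$ effective outputs, the risk can be certified to vanishing relative error up to complexity $\frac m2\ln r$, and in general no further.

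## 1 Introduction

PAC-Bayes theory [2] bounds the true risk of a randomized model by its empirical risk plus a complexity penalty. For single-output linear regression, Germain et al. [3] and Shalaeva et al. [4] derived such bounds from an inequality of Alquier et al. [5]. Guo et al. [1] extended them to dependent outputs. Casado et al. [6] showed how to replace the exponential moment under the prior by an average under the posterior, and Herceg [7] evaluated that average for Gaussian quadratic losses. Three difficulties remain.

**Oracle Quantities**: These penalties involve the data distribution. Herceg [7] obtains a computable version by inflating an estimate of the full covariance matrix, but that matrix is hard to estimate when the dimension exceeds the sample size.

**Restrictions on the Prior**: The bound of [1] can be infinite for heavy-tailed priors. Even for a Gaussian prior, its penalty need not tend to zero as the sample grows (Example 3.4).

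**Many Outputs**: With many outputs, the divergence between posterior and prior can exceed the sample size. An oracle bound may still be informative, because the loss averages over outputs. Such a posterior, however, can hide a direction of large error from the sample, so a plug-in variance estimate is not valid.

Our contributions are as follows.

- (Section 3) We prove a fully empirical bound with explicit constants for every prior (Theorem 3.2). It recovers the oracle leading term, also for data-dependent posteriors (Theorem 3.3).
- (Section 4) We prove a matching lower bound for every residual distribution (Theorem 4.1). It yields the optimality of the leading constant and the threshold $\frac m2\ln r$ (Corollary 4.2).
- (Section 5) Our complexity is a Rényi divergence of order close to one. For Gaussian priors, we reduce it to the KL divergence for all posteriors (Proposition 5.1). For general priors, we show that KL cannot take its place (Proposition 5.2).

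Appendix A contains the proofs, Appendix B discusses related works, and Appendix C concludes.

## 2 Preliminaries

**Notation**: The dataset $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^n\times\mathbb R^p$. A model $W\in\mathbb R^{p\times n}$ has residuals $v_i=y_i-Wx_i$ and risks
$$R^{\rm emp}(W)=\frac1m\sum_{i=1}^m\|v_i\|^2,\qquad R^{\rm true}(W)=\mathbb E\|y-Wx\|^2 .$$
The prior $\pi$ does not depend on $S$, while the posterior $\rho$ may. We write $D(\rho\|\pi)$ for the KL divergence. For $\alpha>1$, the Rényi divergence is
$$D_\alpha(\rho\|\pi)=\frac1{\alpha-1}\ln\mathbb E_\pi\big[(d\rho/d\pi)^\alpha\big].$$
We set $\|f\|_{\rho,q}=(\mathbb E_{W\sim\rho}|f(W)|^q)^{1/q}$. The letter $C$ denotes a universal constant that may change between occurrences.

For Gaussian data, $y-Wx\sim\mathcal N(\mu_W,\Sigma_W)$. Let $\eta_1\ge\dots\ge\eta_p$ be the eigenvalues of $\Sigma_W$, and define the following functions of $W$:
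$$F=\|\Sigma_W\|_F,\qquad b=\sqrt{\mu_W^T\Sigma_W\mu_W},\qquad \nu=\sqrt{F^2+2b^2},\qquad s=\eta_1+\frac F{\sqrt m}.$$
The variance of the loss is $2\nu^2$.

**The Bound of Guo et al.** (Theorem 3.2 in [1]): For fixed $\lambda>0$, with probability at least $1-\delta$, all $\rho$ satisfy
$$\mathbb E_\rho R^{\rm true}\le\mathbb E_\rho R^{\rm emp}+\frac1\lambda\Big[D(\rho\|\pi)+\ln\frac1\delta+\Psi\Big],\tag{1}$$
where
$$\Psi=\ln\mathbb E_\pi\frac{\exp\big(\lambda R^{\rm true}(W)-\lambda\mu_W^T(I+2\lambda\Sigma_W/m)^{-1}\mu_W\big)}{\det(I+2\lambda\Sigma_W/m)^{m/2}}.$$
That theorem also states $\Psi\le\ln\mathbb E_\pi e^{2\lambda^2F^2/m}$. This simplification can fail when $\mu_W\ne0$. For $p=1$ and a point prior, $\Psi\ge2\lambda^2\mu_W^2\eta_1/(m+2\lambda\eta_1)$, which is unbounded in $\mu_W$. A valid version, which follows from (8) below, is $\Psi\le\ln\mathbb E_\pi e^{\lambda^2\nu^2/m}$.

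**The Oracle Chernoff Bound** ([6]; Corollary 6 in [7]): With probability at least $1-\delta$, all $\rho$ satisfy
$$\mathbb E_\rho R^{\rm true}\le\mathbb E_\rho R^{\rm emp}+2\|\nu\|_{\rho,2}\sqrt{\frac{D(\rho\|\pi)+\ln(m/\delta)}{m-1}}.\tag{2}$$
We use (1) and (2) only for comparison.

## 3 Empirical PAC-Bayes Bound for Multivariate Linear Regression

### 3.1 The Residual Statistics and the Bound

We keep the data assumption of [1].

**Assumption 3.1.** $x\sim\mathcal N(\mu_x,\Sigma_x)$ and $y\mid x\sim\mathcal N(W^*x,\Sigma_e)$, where $\Sigma_x\succeq0$ and $\Sigma_e\succ0$.

All four parameters are unknown. Throughout, $m\ge11$, $d=m-1$ and $k=m-3$.

For a model $W$, let $\bar v$ be the mean of its residuals, and let $\hat\Sigma=\frac1d\sum_i(v_i-\bar v)(v_i-\bar v)^T$. Let $l_1\ge\dots\ge l_d$ be the $d$ largest eigenvalues of $\hat\Sigma$, padded with zeros if $p<d$, and let $\bar l$ be their average. Define
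$$\hat F=\Big(\sum_{i=1}^d(l_i-\bar l)^2\Big)^{1/2},\quad \hat b=\sqrt{\bar v^T\hat\Sigma\bar v},\quad \hat\nu=\sqrt{\hat F^2+2\hat b^2},\quad \hat s=\frac dk\,(l_1-l_d).$$
Both $\hat F$ and $\hat s$ measure the dispersion of the spectrum. This matters when $p\gg m$, because the $l_i$ then contain a large common bias, about $\operatorname{tr}(\Sigma_W)/d$, which cancels in both statistics.

Fix $\pi$ and $\delta\in(0,1)$. A number $K\ge8$ is *admissible* for $\rho$ if
$$D_\alpha(\rho\|\pi)+\ln\frac{30K^3}\delta\le K,\qquad\text{where}\quad\frac1\alpha=1-\frac7{\min(K,k)}.\tag{3}$$
The number $K$ plays the role of $D(\rho\|\pi)+\ln(1/\delta)$, as Section 5 makes precise.

**Theorem 3.2.** *Under Assumption 3.1, let $\pi$ be any prior. With probability at least $1-\delta$, the following holds for every $\rho$ and every $K$ admissible for $\rho$. With $u=K/(m-3)$,*
$$\mathbb E_\rho R^{\rm true}\le\mathbb E_\rho R^{\rm emp}+\hat\Phi_\rho(u),$$
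*where*
$$\hat\Phi_\rho(u)=2\|\hat\nu\|_{\rho,2}\sqrt u+3\|\hat b\|_{\rho,2}(e^u-1)+26\|\hat s\|_{\rho,2}(e^{2u}-1).\tag{4}$$

The penalty depends only on $S$, $\rho$ and $K$. There is no parameter $\lambda$ to fix in advance and no restriction on $n$ or $p$. For the point mass at $W$, we write $\hat\Phi_W$ for (4).

### 3.2 Convergence Analysis

The population counterpart of $\hat\Phi_W$ is
$$\Phi_W(u)=\nu\sqrt u+b(e^u-1)+s(e^{2u}-1).$$

**Theorem 3.3.** *Suppose Assumption 3.1 holds.*

*(a) For any prior, with probability at least $1-\delta$, every $\rho$ and every admissible $K$ satisfy, with $u=K/(m-3)$,*
$$\hat\Phi_\rho(u)\le2\|\nu\|_{\rho,2}\sqrt u+C(1+u)\big[\|b\|_{\rho,4}(e^u-1)+\|s\|_{\rho,4}(e^{2u}-1)\big].$$

*(b) For fixed $W$ and $u>0$, we have $\mathbb E\,\hat\Phi_W(u)\le C\,\Phi_W(u)$.*

Since $b,s\le2\nu$, the penalty for $K\le m$ is at most
$$2\|\nu\|_{\rho,2}\sqrt{\frac K{m-3}}+C\|\nu\|_{\rho,4}\frac Km .$$
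This recovers the leading term of (2), with an overhead of order $\ln K$ in place of $\ln m$. No moment of the prior is needed.

**Example 3.4.** Let $x\sim\mathcal N(0,I_n)$, so that $\mu_W=0$ and $R^{\rm true}(W)=\|W-W^*\|_F^2+\operatorname{tr}\Sigma_e$. Let the prior have independent Gaussian entries of variance $\sigma^2$. The determinant in $\Psi$ grows only polynomially in $W$, so $\Psi=\infty$ for $\lambda>1/(2\sigma^2)$. Also, $\Psi\ge0$ by Jensen's inequality. The penalty in (1) is therefore at least $2\sigma^2[D(\rho\|\pi)+\ln(1/\delta)]$ for every $m$ and $\lambda$. For a Cauchy prior it is always infinite. In both cases our penalty is $O(m^{-1/2})$ whenever $K$ and $\|\nu\|_{\rho,4}$ stay bounded.

**Example 3.5.** Let $x\sim\mathcal N(0,I_n)$ and $\Sigma_e=I_p$, and let $\rho$ be supported on $\{\|W-W^*\|_{\rm op}\le1\}$. Put $r_0=\min(p,\sqrt{pm})$. Then $b=0$, $\nu\le2\sqrt p$, $s\le4p/r_0$ and $R^{\rm true}\ge p$. Let $m,p\to\infty$ with $K\le(1-\epsilon)\frac m2\ln r_0$ for a fixed $\epsilon>0$. On the event of Theorem 3.3(a), the penalty is a vanishing fraction of the risk. This holds for any $n$, even though $K/m$ may diverge.

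## 4 Optimality of the Bound

The exponential terms in (4) have no counterpart in the oracle bound (2). We now show that an empirical bound cannot avoid them.

Fix $N\ge1$ and $n=Np+1$. Write $x=(1,x^{(1)},\dots,x^{(N)})$ with blocks in $\mathbb R^p$, and define $W_j$ by $W_jx=x^{(j)}$. Let $\pi$ be uniform on $W_1,\dots,W_N$. Each point mass has KL and Rényi divergences equal to $\ln N$.

An *empirical certificate* is a family of measurable functions $B_1(S),\dots,B_N(S)$ such that
$$P\big(R^{\rm true}(W_j)\le B_j(S)\text{ for all }j\big)\ge1-\delta$$
for every $\mathcal D$ satisfying Assumption 3.1. The functions may use the whole dataset in any way. Every empirical PAC-Bayes bound valid for all priors gives such a family.

**Theorem 4.1.** *There is a universal constant $c_0>0$ with the following property. Let $\delta\le1/10$, $t=\ln\frac N{100\delta}\ge8$ and $u_0=t/m$. Take any $\mu\in\mathbb R^p$, any $\Sigma\succ0$ and any empirical certificate. Then there are a distribution $\mathcal D$ satisfying Assumption 3.1 and an index $j$, with $(\mu_{W_j},\Sigma_{W_j})=(\mu,\Sigma)$, such that with probability at least $1/2$,*
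$$B_j-R^{\rm true}(W_j)\ge\max\Big\{c_0\,\Phi_{W_j}(u_0),\ \ 2\nu\sqrt{u_0}\big(1-\sqrt{2/t}\big)-4\eta_1u_0\Big\}.$$

Let $B_j^*$ be the certificate given by Theorem 3.2 with the least admissible $K$. We call $r=R^{\rm true}(W_j)/s$ the *effective number of outputs*. For $\mu=0$ and $\Sigma=I_p$, it is within a factor $2$ of $\min(p,\sqrt{pm})$.

**Corollary 4.2.** *In the setting of Theorem 4.1, write $R=\operatorname{tr}\Sigma+\|\mu\|^2$. The statements about $B_j^*$ below hold for every $\mathcal D$ and $j$ with residual law $\mathcal N(\mu,\Sigma)$.*

*(a) If $t\le m^2$, then $\mathbb E|B_j^*-R|\le C\,\Phi_{W_j}(u_0)$. This matches Theorem 4.1 up to a universal factor.*

*(b) If $t\to\infty$ and $t/m\to0$, then $B_j^*-R\le(2+o_P(1))\nu\sqrt{u_0}$, while the lower bound is at least $(2-o(1))\nu\sqrt{u_0}$.*

*(c) Fix $\delta$ and $\theta>0$. Let $m,r\to\infty$ with $\ln N=(\theta+o(1))\frac m2\ln r$. If $\theta<1$, then $B_j^*/R\to1$ in probability. If $\theta>1$, then every empirical certificate has an instance with this residual law on which $B_j/R\ge r^{\theta-1-o(1)}$ with probability at least $1/2$.*

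For $\mu=0$ and $\Sigma=I_p$, the oracle penalty in (2) is $o(R)$ whenever $\ln N=o(mp)$. By part (c), no empirical bound can match it over that whole range.

## 5 Evaluating the Complexity Term

Both expected risks depend on $\rho$ only through the mean and covariance of the vectorized $W$. We may therefore evaluate the penalty at any posterior with the same two moments.

**Proposition 5.1.** *Let $\pi$ be Gaussian, possibly degenerate, and let $D(\rho\|\pi)<\infty$.*

*(a) If $\rho$ is Gaussian and $\operatorname{Cov}(\rho)\preceq\operatorname{Cov}(\pi)$, then $D_\alpha(\rho\|\pi)\le\alpha D(\rho\|\pi)$ for all $\alpha>1$.*

*(b) For arbitrary $\rho$ and $0<\varepsilon\le1/16$, there is an explicit $\rho^\circ$, with the same mean and covariance as $\rho$, such that*
$$D_{1+\varepsilon}(\rho^\circ\|\pi)\le(1+3\varepsilon^{1/4})D(\rho\|\pi).$$

Put $L=D(\rho\|\pi)+\ln(1/\delta)$. In case (a), any $K\ge8$ with $K(1-7/k)\ge L+7+\ln(30K^3)$ is admissible, because $1/\alpha\ge1-7/K-7/k$. We can thus take
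$$K=(1+O(1/m))L+O(\ln(2+L)).$$
This case includes the Gibbs posteriors of a Gaussian prior. It also includes the closed-form posteriors of Theorem 5.2 in [1], with or without a zero diagonal.

Case (b) applies to the order in (3) once $\min(K,k)\ge119$. For Gaussian priors and $m\ge122$, it gives an empirical bound for every posterior of finite KL divergence. Here $K\le C(1+L)$, and $K=(1+o(1))L$ as $m,L\to\infty$.

For general priors, an order above one is necessary.

**Proposition 5.2.** *Let $p=1$, $n=m+1$ and $x\sim\mathcal N(0,I_n)$, and let $\pi$ be the standard multivariate Cauchy distribution. Almost surely, there is a sequence of posteriors supported on $\{R^{\rm emp}\le1\}$ along which $D_{1+1/(m+1)}(\rho\|\pi)$ is bounded and $\mathbb E_\rho R^{\rm true}\to\infty$.*

Since $\hat\nu,\hat b,\hat s\le CR^{\rm emp}$, Theorem 3.2 would be false with this order, and hence with the KL divergence, whatever its constants.

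## Appendix A. Proofs

We abbreviate $R=R^{\rm true}$ and $\hat R=R^{\rm emp}$. We use the following standard facts about a standard Gaussian vector or matrix $Z$.

- **(G1)** For smooth Lipschitz $\phi$, $\operatorname{Ent}(e^\phi)\le\frac12\mathbb E[\|\nabla\phi\|^2e^\phi]$. An $L$-Lipschitz function exceeds its mean by more than $L\sqrt{2t}$ with probability at most $e^{-t}$ [8].
- **(G2)** For locally Lipschitz integrable $\phi$ and $q\ge2$, $\|\phi-\mathbb E\phi\|_{L^q}\le C\sqrt q\,\big\|\|\nabla\phi\|\big\|_{L^q}$ [9].
- **(G3)** If $Z$ is $p\times d$, then $\mathbb E\|\Sigma Z\|_{\rm op}\le C(\|\Sigma\|_F+\|\Sigma\|_{\rm op}\sqrt d)$ (Chevet's inequality, [10]).
- **(G4)** With probability at least $1-2e^{-t}$, $|\sum_i\eta_i(Z_i^2-1)|\le2F\sqrt t+2\eta_1t$ [11].

### A.1 A Single Model

Fix $W$, drop it from the notation, and rotate the outputs so that $\Sigma$ is diagonal. The sample covariance has the representation $\hat\Sigma=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/d$, where $Z\in\mathbb R^{p\times d}$ is standard Gaussian and independent of $\bar v$. If $g_i^T$ are the rows of $Z$, then $l_1,\dots,l_d$ are the eigenvalues of
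$$G=\frac1dZ^T\Sigma Z=\frac1d\sum_i\eta_ig_ig_i^T .$$
When $p=1$, we append $\eta_2=0$ and an independent row $g_2$.

Fix $t>0$. Put $u=t/k$ and $\kappa=\sqrt{e^{2u}-1}$, and let $\omega\in(0,1)$ solve $\omega^2-1-2\ln\omega=2u$. This equation and the inequality $-\ln\omega\ge(1-\omega)+(1-\omega)^2/2$ give
$$\omega^{-2}\le e^{2u+1},\qquad1-\omega\le\min(1,\sqrt u).\tag{5}$$
Let $U\sim\chi_j^2$ with $j\ge k$, and let $\xi\sim\mathcal N(0,1)$ be independent of $U$. Then
$$P(U<j\omega^2)\le e^{-t},\qquad P(\xi^2>\kappa^2U)\le e^{-t}.\tag{6}$$
The first inequality is Chernoff's bound. The second follows from $P(\xi^2>\kappa^2U)\le\mathbb Ee^{-\kappa^2U/2}=e^{-ju}$.

The largest eigenvalue needs separate treatment, so we shrink it. Define
$$\eta_1'=\max(\eta_2,e^{-u}\eta_1),\qquad\eta_i'=\eta_i\ \ (i\ge2),$$
$$F'^2=\sum_i\eta_i'^2,\qquad s'^2=\eta_1'^2+F'^2/d .$$

**Lemma A.1.** *(a) There are independent $\chi_k^2$ variables $U_1,U_2$, depending only on $Z$, such that $\hat s\ge\eta_iU_i/k$ for $i=1,2$.*

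*(b) With probability at least $1-e^{-t}$, $s'\le\sqrt2\,e^{u+1}\hat s$.*

*Proof.* (a) Let $M=\frac1d\sum_{i\ge3}\eta_ig_ig_i^T$. Let $\Pi$ project onto the span of $k=d-2$ leading eigenvectors of $M$, chosen measurably. Since $G-M$ has rank at most two, interlacing gives $l_d\le\lambda_k(M)$, the $k$th largest eigenvalue of $M$. For a unit vector $w$ in the range of $\Pi$ and $i\in\{1,2\}$,
$$l_1\ge w^TGw\ge\lambda_k(M)+\eta_i(w^Tg_i)^2/d .$$
Take $w$ parallel to $\Pi g_i$ and set $U_i=\|\Pi g_i\|^2$. Given $M$, these are independent $\chi^2_k$ variables.

(b) It suffices to bound the largest of the three deterministic numbers $e^{-u}\eta_1$, $\eta_2$ and $F'/\sqrt d$ by $e^{u+1}\hat s$.

If the largest is $e^{-u}\eta_1$, apply (5) and (6) to $U_1$.

If it is $\eta_2$, use $\hat s\ge\eta_2\max(U_1,U_2)/k$. By (5) and (6) at level $t/2$, each $U_i$ is below $ke^{-u-1}$ with probability at most $e^{-t/2}$. Both are below it with probability at most $e^{-t}$.

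Suppose finally that it is $F'/\sqrt d$, so that $\eta_i'^2\le F'^2/d$ for all $i$. The off-diagonal part of the first column of $G$ has norm at most $\|G-\frac{l_1+l_d}2I\|_{\rm op}=(l_1-l_d)/2$. Conditioning on the first column of $Z$, we obtain
$$\hat s\ge\frac2k\sqrt{J_1J_2},\qquad J_1=\sum_i\eta_i^2Z_{i1}^2,$$
where $J_2\sim\chi^2_{d-1}$ is independent of $J_1$. By concavity of the logarithm, for $z\ge0$,
$$\mathbb Ee^{-zJ_1}\le\prod_i(1+2z\eta_i'^2)^{-1/2}\le(1+2zF'^2/d)^{-d/2}.$$
The right side is the Laplace transform of $(F'^2/d)\chi_d^2$. Integrating against $z^{k/2-1}$ gives
$$\mathbb EJ_1^{-k/2}\le(\sqrt d/F')^k\,\mathbb E(\chi_d^2)^{-k/2}.$$
By the duplication formula,
$$\mathbb E(\chi^2_{k+2})^{-k/2}\;\mathbb E(\chi^2_{k+1})^{-k/2}=\frac{2^{-k}\sqrt\pi}{\Gamma(\frac k2+1)\Gamma(\frac{k+1}2)}=\frac1{k!}.$$
Since $k!\ge(k/e)^k$, we get $\mathbb E\hat s^{-k}\le(e\sqrt d/(2F'))^k$. Markov's inequality yields $P(\hat s<e^{-u-1}F'/\sqrt d)\le e^{-t}$. ∎

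**Lemma A.2.** *If $t\ge1$, then with probability at least $1-e^{-t}$, $F'\le\hat F+5s'\sqrt u$.*

*Proof.* Put $\Omega=\sum_{i\ne j}G_{ij}^2$. Then $\Omega\le\|G-\bar lI\|_F^2=\hat F^2$.

Let $A$ be an independent symmetric $d\times d$ matrix with zero diagonal and entries $A_{ij}=a_{ij}/\sqrt2$ for $i<j$, where the $a_{ij}$ are independent standard Gaussians. Given $G$, we have $\operatorname{tr}(AG)\sim\mathcal N(0,\Omega)$. Thus, for $\theta>0$,
$$e^{-\theta\Omega}=\mathbb E_A\,e^{\mathrm i\sqrt{2\theta}\operatorname{tr}(AG)}.$$
For standard Gaussian $g$, we have $|\mathbb E_ge^{\mathrm izg^TAg}|=\det(I+4z^2A^2)^{-1/4}$. Integrating over $Z$ first and using $\eta_i'\le\eta_i$, we get $\mathbb Ee^{-\theta\Omega}\le\mathbb E_Ae^{-f}$, where
$$f=\operatorname{tr}h(A),\qquad h(x)=\frac14\sum_i\ln(1+\gamma_ix^2),\qquad\gamma_i=\frac{8\theta\eta_i'^2}{d^2}.$$

Let $\gamma=\sum_i\gamma_i=8\theta F'^2/d^2$. By Cauchy–Schwarz,
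$$h'(x)^2\le\frac\gamma4\sum_i\frac{\gamma_ix^2}{(1+\gamma_ix^2)^2}\le\gamma h(x).$$
The map $(a_{ij})\mapsto A$ is an isometry for the Frobenius norm, so $\|\nabla f\|^2\le\operatorname{tr}h'(A)^2\le\gamma f$.

We now apply Herbst's argument. For $H(z)=\ln\mathbb Ee^{-zf}$, (G1) gives $zH'-H\le-\frac\gamma2z^2H'$. Hence $(1/z+\gamma/2)H(z)$ is nonincreasing. Its limit at $0$ is $-\mathbb Ef$, so
$$H(1)\le-\frac{\mathbb Ef}{1+\gamma/2}.$$

Counting closed walks gives $\mathbb E\operatorname{tr}A^2=d(d-1)/2$ and $\mathbb E\operatorname{tr}A^4=d(d-1)(2d-1)/4$. Using $\ln(1+x)\ge x-x^2/2$ and $\sum_i\gamma_i^2\le\gamma\gamma_1$, we find
$$\mathbb Ef\ge\Big(1-\frac1d\Big)\theta F'^2\Big(1-\frac{4\theta\eta_1'^2}d\Big).$$
Since $(1-x)/(1+y)\ge1-x-y$ for $x,y\ge0$, it follows that
$$\ln\mathbb Ee^{-\theta\Omega}\le-\Big(1-\frac1d\Big)\theta F'^2+\frac{4\theta^2F'^2s'^2}d .$$
By Chernoff's bound, with probability at least $1-e^{-t}$,
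$$\hat F^2\ge F'^2-F'^2/d-4F's'\sqrt{t/d}\ge F'^2-5F's'\sqrt u .$$
The last step uses $F'/d\le s'/\sqrt d\le s'\sqrt u$. If $F'>\hat F$, dividing by $F'$ gives the claim. Otherwise the claim is immediate. ∎

**Lemma A.3.** *For every $t>0$, $P\big(R-\hat R>\hat\Phi_W(t/k)\big)\le8e^{-t}$.*

*Proof.* We may assume $t\ge1$. Write coordinate $i$ of $v_j$ as $\mu_i+\sqrt{\eta_i}\,\epsilon_{ij}$. Put $\zeta=\bar v-\mu$ and
$$\Delta'=\frac1m\sum_{i,j}\eta_i'(1-\epsilon_{ij}^2)-2\omega\mu^T\zeta .$$
The gap $R-\hat R$ is the same expression with $\eta_i$ in place of $\eta_i'$ and $1$ in place of $\omega$. Therefore
$$R-\hat R\le\Delta'+(\eta_1-\eta_1')+2(1-\omega)|\mu^T\zeta|.\tag{7}$$
For $\epsilon\sim\mathcal N(0,1)$, $a\ge0$ and $c\in\mathbb R$,
$$\ln\mathbb Ee^{a(1-\epsilon^2)+c\epsilon}=a-\tfrac12\ln(1+2a)+\frac{c^2}{2(1+2a)}\le a^2+\frac{c^2}2.\tag{8}$$
Thus $\ln\mathbb Ee^{\lambda\Delta'}\le\lambda^2(F'^2+2\omega^2b^2)/m$ for $\lambda>0$. With probability at least $1-e^{-t}$,
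$$\Delta'\le2\sqrt{(F'^2+2\omega^2b^2)\,u}.\tag{9}$$

Next we control the terms involving the mean. Suppose $b>0$, and let $\tilde b=\|\Sigma^{1/2}\bar v\|$. Given $\bar v$, the variable $U_0=d\hat b^2/\tilde b^2$ is $\chi_d^2$, so it is independent of $\bar v$. Let $\xi$ and $\xi'$ be the standardized versions of $\mu^T\zeta$ and $\mu^T\Sigma\zeta$. By Cauchy–Schwarz, $\tilde b\ge\mu^T\Sigma\bar v/b=b+\mu^T\Sigma\zeta/b$. Since $\mu^T\Sigma^3\mu\le\eta_1^2b^2$,
$$b\le\tilde b+\frac{\eta_1|\xi'|}{\sqrt m},\qquad|\mu^T\zeta|=\frac{b|\xi|}{\sqrt m}.$$
By (6), each of the following five events fails with probability at most $e^{-t}$:
$$U_0\ge d\omega^2,\quad U_1\ge k\omega^2,\quad\xi^2\le\kappa^2U_0,\quad\xi^2\le\kappa^2U_1,\quad\xi'^2\le\kappa^2U_1 .$$
On their intersection, Lemma A.1(a) and the definition of $U_0$ give
$$\omega\tilde b\le\hat b,\quad\omega^2\eta_1\le\hat s,\quad\frac{\tilde b|\xi|}{\sqrt m}\le\kappa\hat b,\quad\frac{\eta_1\max(\xi^2,\xi'^2)}m\le\kappa^2\hat s .$$
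Consequently,
$$\omega b\le\hat b+\kappa\hat s,\qquad|\mu^T\zeta|\le\kappa\hat b+\kappa^2\hat s,\qquad\eta_1\le e^{2u+1}\hat s.\tag{10}$$
If $b=0$, then $\mu=0$, and (10) needs only the event $U_1\ge k\omega^2$.

With probability at least $1-8e^{-t}$, (9), (10), Lemma A.1(b) and Lemma A.2 all hold. We bound the three terms of (7) on this event. The triangle inequality and $2u\le2ue^u\le\kappa^2$ give
$$\Delta'\le2\hat\nu\sqrt u+10s'u+2\sqrt{2u}\,\kappa\hat s\le2\hat\nu\sqrt u+(5\sqrt2\,e+2)\kappa^2\hat s .$$
For the second term,
$$\eta_1-\eta_1'\le(1-e^{-u})e^{2u+1}\hat s\le e\kappa^2\hat s .$$
For the third, note that $\kappa^2/(e^u-1)^2=\coth(u/2)$ and $\min(1,u)\coth(u/2)\le\coth(1/2)<9/4$. By (5) and (10),
$$2(1-\omega)|\mu^T\zeta|\le3\hat b(e^u-1)+2\kappa^2\hat s .$$
The claim follows because $5\sqrt2\,e+e+4<26$. ∎

### A.2 From a Single Model to All Posteriors

**Lemma A.4.** *Let $T(W,S)\in[0,\infty]$ be measurable, with $P(T>t)\le8e^{-t}$ for every $W$ and $t>0$. With probability at least $1-\delta$, every $\rho$ and every admissible $K$ satisfy $\mathbb E_\rho g(T)\le g(K)$ for all of the functions*
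$$g(x)=x^q\quad(0<q\le6),\qquad g(x)=(e^{cx/k}-1)^2\quad(c=1,2).$$

*Proof.* For an integer $j\ge2$, let $\beta_j=1-1/j$. The tail assumption gives $\mathbb E_Se^{\beta_jT}\le8j$. Apply Markov's inequality at level $\delta/(j(j-1))$ and take a union bound. With probability at least $1-\delta$,
$$\mathbb E_\pi e^{\beta_jT}\le8j^2(j-1)/\delta\qquad\text{for all }j\ge2 .$$

Given $\rho$ and $K$, take $j=\lceil K\rceil$. Since $K\ge8$, we have $8j^2(j-1)\le30K^3/e$. Put $\gamma=1-1/\alpha=7/\min(K,k)$. Hölder's inequality and (3) give
$$\mathbb E_\rho e^{\gamma\beta_jT}\le\exp\Big(\gamma\big[D_\alpha(\rho\|\pi)+\ln\mathbb E_\pi e^{\beta_jT}\big]\Big)\le e^{\gamma(K-1)}\le e^{\gamma\beta_jK}.$$
Since $\beta_j\ge7/8$, Jensen's inequality yields
$$\mathbb E_\rho e^{a(T-K)}\le1\qquad\text{for }0<a\le6/\min(K,k).\tag{11}$$

Each listed $g$ is log-concave on $(0,\infty)$, so $g(x)\le g(K)e^{a(x-K)}$ with $a=(\ln g)'(K)$. For the first family, $a=q/K$. For the second,
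$$a=\frac{2c}{k(1-e^{-cK/k})}\le\frac{2c}k+\frac2K .$$
In both cases (11) applies. ∎

*Proof of Theorem 3.2*:

Let $T=\inf\{t\ge0:R(W)-\hat R(W)\le\hat\Phi_W(t/k)\}$. By Lemma A.3, Lemma A.4 applies. On its event, $T$ is finite $\rho$-almost surely. By continuity in $t$,
$$R\le\hat R+2\hat\nu\sqrt{T/k}+3\hat b(e^{T/k}-1)+26\hat s(e^{2T/k}-1).$$
Integrate with respect to $\rho$ and apply Cauchy–Schwarz to each product. Lemma A.4 bounds the three factors involving $T$ by $\sqrt u$, $e^u-1$ and $e^{2u}-1$. ∎

*Proof of Theorem 3.3*:

Fix $W$ and $t\ge2$, and put $\tau=t/k$. We first establish four estimates, each failing with probability at most $e^{-t}$.

The matrix $\mathbb EG$ is a multiple of the identity, so $\hat s\le2(d/k)\|G-\mathbb EG\|_{\rm op}$. This operator norm is at most twice the maximum of $|w^T(G-\mathbb EG)w|$ over a $1/4$-net of the unit sphere, which can be chosen with at most $9^d$ points. Applying (G4) at level $t+d\ln9+\ln2$ to each point gives
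$$\hat s\le Cs(1+\tau).\tag{12}$$

Next, $\mathbb E\hat F^2\le\mathbb E\|G-\mathbb EG\|_F^2=(1+1/d)F^2$. As a function of $Z$, $\hat F$ has gradient norm at most $2\|\Sigma Z\|_{\rm op}/d$. The function $\|\Sigma Z\|_{\rm op}$ is $\eta_1$-Lipschitz. By (G2) and (G3), its $L^t$ norm is at most $C(F+\eta_1\sqrt d+\eta_1\sqrt t)$. Applying (G2) to $\hat F$, followed by Markov's inequality, gives
$$\hat F\le F\sqrt{1+1/d}+Cs(\sqrt\tau+\tau).$$

Finally, $\hat b=\tilde b\sqrt{U_0/d}$ and $\mathbb E\tilde b^2=b^2+F^2/m$. By (G1),
$$\tilde b\le\sqrt{b^2+F^2/m}+\eta_1\sqrt{2\tau},\qquad\sqrt{U_0/d}\le1+\sqrt{2\tau}.$$

Observe that
$$\sqrt{(1+1/d)F^2+2b^2+2F^2/m}\le\nu+\frac{3F}{2d}\le\nu+Cs\sqrt\tau .$$
Hence, with probability at least $1-4e^{-t}$, we have (12) together with
$$\hat\nu\le\nu+Cb\sqrt\tau+Cs(\sqrt\tau+\tau),\qquad\hat b\le C(b+s)(1+\tau).\tag{13}$$

(a) Let $T$ be the least $t\ge2$ for which (12) and (13) hold. Since $8e^{-2}>1$, it satisfies the hypothesis of Lemma A.4. On the event of that lemma, $\|T/k\|_{\rho,4}\le u$ and $\|\sqrt{T/k}\|_{\rho,4}\le\sqrt u$. Minkowski's and Hölder's inequalities give
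$$\|\hat\nu\|_{\rho,2}\le\|\nu\|_{\rho,2}+C\|b\|_{\rho,4}\sqrt u+C\|s\|_{\rho,4}(\sqrt u+u),$$
$$\|\hat b\|_{\rho,2}\le C(\|b\|_{\rho,4}+\|s\|_{\rho,4})(1+u),\qquad\|\hat s\|_{\rho,2}\le C\|s\|_{\rho,4}(1+u).$$
Substitute these into (4) and use $u\le e^u-1\le e^{2u}-1$.

(b) The second moments above give $\mathbb E\hat\nu\le\sqrt2\,\nu$ and $\mathbb E\hat b\le b+s$. Integrating the tail bound (12) gives $\mathbb E\hat s\le Cs$. ∎

### A.3 The Lower Bound

*Proof of Theorem 4.1*:

Write $u=u_0$ and $R=\operatorname{tr}\Sigma+\|\mu\|^2$. Let $P_*=\mathcal N(\mu,\Sigma)^{\otimes m}$, and work in an eigenbasis of $\Sigma$.

**Realizing residual laws.** Take $y\sim\mathcal N(0,I_p)$ and $v^{(j)}\sim\mathcal N(\mu_j,\Sigma_j)$ with $\Sigma_j\succ0$, all independent. Set $x^{(j)}=y-v^{(j)}$. The vector $(y,x^{(1)},\dots,x^{(N)})$ is a nondegenerate Gaussian. Assumption 3.1 therefore holds, with the constant coordinate of $x$ carrying the intercept. The residual of $W_j$ is $v^{(j)}$.

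**Reduction.** Suppose $\bar P$ is a finite mixture of laws $\mathcal N(\mu',\Sigma')^{\otimes m}$, each with $\Sigma'\succ0$ and risk at least $R+\Delta$. Suppose also that a measure $Q$ of mass at most one satisfies
$$Q\le e^t\bar P,\qquad P_*(A)\le Q(A)+\tfrac14\ \text{ for all events }A.\tag{14}$$
We claim that, on some instance of the required kind, $B_j\ge R+\Delta$ with probability at least $1/2$.

Under $\mathbb P_0$, let the $N$ residual matrices be independent with law $\bar P$. This is a mixture of data laws satisfying Assumption 3.1. The event $\mathcal E=\{\min_jB_j<R+\Delta\}$ therefore has $\mathbb P_0(\mathcal E)\le\delta$.

Let $\mathbb P_j$ be obtained by giving the $j$th matrix the law $P_*$. Let $L_j$ be $dQ/d\bar P$ evaluated at that matrix. Under $\mathbb P_0$, the average $\bar L$ of the $L_j$ has mean at most $1$ and variance at most $e^t/N=1/(100\delta)$. By (14) and Cauchy–Schwarz,
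$$\frac1N\sum_j\mathbb P_j(\mathcal E)\le\frac14+\mathbb E_0[\bar L\mathbf 1_{\mathcal E}]\le\frac14+\delta+\frac1{10}<\frac12 .$$
Hence some $j$, and some choice of mixture components for the other blocks, give $\mathcal E$ probability below $1/2$. This proves the claim.

We now give four constructions satisfying (14).

**1. Tilting the loss.** Let $a=(\sqrt t-\sqrt2)/\sqrt m$ and $\theta=a/(\nu+2a\eta_1)$. Tilting $\mathcal N(\mu,\Sigma)$ by $e^{\theta\|v\|^2}$ divides both $\eta_i$ and $\mu_i$ by $1-2\theta\eta_i$. The risk increases by at least
$$2\theta\nu^2\ge2a\nu-4a^2\eta_1\ge\Delta_1:=2\nu\sqrt u\big(1-\sqrt{2/t}\big)-4\eta_1u .$$
Let $\bar P$ be the $m$-fold product of the tilted law. The identity in (8) remains valid when its first parameter exceeds $-1/2$, and it gives
$$\Lambda:=\ln\mathbb Ee^{\theta(\|v\|^2-R)}\le\frac{\theta^2\nu^2}{1-2\theta\eta_1}\le a^2 .$$
We have $\ln(dP_*/d\bar P)=m\Lambda-m\theta(\hat R-R)$. Under $P_*$, the last term is centered with variance $2m\theta^2\nu^2\le2ma^2$. By Chebyshev's inequality, with probability at least $3/4$ the log-ratio is at most $ma^2+2a\sqrt{2m}\le t$. Let $Q$ be $P_*$ restricted to this event.

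**2. Enlarging the top eigenvalue.** Multiply $\eta_1$ by $e^{2u}$. Then $dP_*/d\bar P\le e^{mu}=e^t$, so we can take $Q=P_*$. The risk increases by $\Delta_2=\eta_1(e^{2u}-1)$.

**3. Moving the mean, when $u\ge1$ and $b>0$.** Write $v=\mu+w\xi+v^\perp$, where $w=\Sigma\mu/b$ and $\xi=\mu^T(v-\mu)/b$. The variable $\xi$ is standard Gaussian and independent of $v^\perp$. Replace its law by $\mathcal N(h,1+h^2)$, where $h>0$ and $1+h^2=e^{2u-1}$.

Since $(x-h)^2\le(1+h^2)(1+x^2)$, the density ratio per observation is at most $\sqrt{e(1+h^2)}=e^u$. Again take $Q=P_*$. The risk increases by at least $2hb\ge\Delta_3:=0.9\,be^u$.

**4. Hiding a new direction, when $u\ge1$.** Let $w=(\epsilon_i\eta_i/F)_{i\le p}$ with independent uniform signs $\epsilon_i$, so that $\|w\|=1$. Put $\phi=F/(2\sqrt m)$. Let $\bar P$ be the law of
$$V+\sqrt\phi\,wg^T,\qquad V\sim P_*,\quad g\sim\mathcal N(0,e^{2u-2}I_m),$$
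with $V,w,g$ independent. Given $w$, the columns are i.i.d. Gaussian with risk $R+\Delta_4$, where $\Delta_4=\phi e^{2u-2}$.

Define $Q$ in the same way, but with $g$ uniform on $[-1,1]^m$. The ratio of the two densities of a coordinate of $g$ is at most $\frac12\sqrt{2\pi}\,e^{u-1}e^{1/2}\le e^u$. Thus $Q\le e^t\bar P$.

Let $(w,g)$ and $(w',g')$ be independent copies under the construction of $Q$. The Gaussian second-moment identity and $\cosh x\le e^{x^2/2}$ give
$$1+\chi^2(Q\|P_*)=\mathbb E\exp\big(\phi\,(w^T\Sigma^{-1}w')(g^Tg')\big)\le\mathbb E\exp\frac{(g^Tg')^2}{8m}.$$
By Hoeffding's lemma, $\mathbb Ee^{zg^Tg'}\le e^{mz^2/2}$. Averaging this over $z\sim\mathcal N(0,1/(4m))$ bounds the last expectation by $\sqrt{4/3}$. The total variation distance between $Q$ and $P_*$ is therefore at most $\frac12(\sqrt{4/3}-1)^{1/2}<\frac14$, which proves (14).

**Conclusion.** Apply the reduction to the construction with the largest increase, and call that increase $\Delta$. Then $\Delta\ge\Delta_1$ and $\Delta\ge\eta_1(e^{2u}-1)$. Since $t\ge8$, we also have $\nu\sqrt u\le\Delta_1+2\Delta_2\le3\Delta$.

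The remaining part of $\Phi_{W_j}(u)$ is $b(e^u-1)+F(e^{2u}-1)/\sqrt m$. It is at most $C\nu\sqrt u$ if $u\le1$. If $u\ge1$, it is at most $C\Delta$ by constructions 3 and 4. Hence $\Phi_{W_j}(u)\le C\Delta$. ∎

*Proof of Corollary 4.2*:

Condition (3) reads $t+\ln(3000K^3)\le K$, so the least admissible $K$ is $t+O(\ln t)$. Put $u=K/k$. We have $\mathbb E|\hat R-R|\le\nu\sqrt{2/m}$, so Theorem 3.3(b) gives
$$\mathbb E|B_j^*-R|\le C\,\Phi_{W_j}(u).\tag{15}$$

(a) For $8\le t\le m^2$, we have $u\le Cu_0$ and $u\le u_0+C$. These imply $\Phi_{W_j}(u)\le C\Phi_{W_j}(u_0)$.

(b) Here $u=(1+o(1))u_0\to0$, and $b,s\le2\nu$. By (12) and (13) at level $t$, with probability tending to one, $\hat\nu\le(1+o(1))\nu$ and $\hat b,\hat s\le C\nu$. Also, $\hat R-R=o_P(\nu\sqrt{u_0})$. This proves the upper bound. The lower bound follows from Theorem 4.1 and $\eta_1\le\nu$.

(c) We have $\nu^2\le2sR$ and $b^2\le sR$. For $x>0$ and $z=(e^{2x}-1)/r$, it follows that
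$$z\le\Phi_{W_j}(x)/R\le2\sqrt z+z .$$
For both $x=u$ and $x=u_0$, we have $z=r^{\theta-1+o(1)}$. Now apply (15) and Theorem 4.1. ∎

### A.4 The Complexity Term

*Proof of Proposition 5.1*:

Finite KL divergence implies that $\rho$ has finite second moments and a nondegenerate covariance on the support of $\pi$. Choose affine coordinates there in which $\pi$ is standard Gaussian and $\operatorname{Cov}(\rho)$ is diagonal. Let coordinate $i$ have mean $a_i$ and variance $1+y_i$ under $\rho$. The Gaussian maximizes entropy for a given covariance, so
$$D(\rho\|\pi)\ge\sum_i\tfrac12\big[a_i^2+\psi(y_i)\big],\qquad\psi(y)=y-\ln(1+y),$$
with equality for Gaussian $\rho$. Rényi divergence is additive over products, so it suffices to treat one coordinate. For $\alpha=1+\varepsilon$ and $\varepsilon y<1$,
$$2D_\alpha\big(\mathcal N(a,1+y)\,\|\,\mathcal N(0,1)\big)=\frac{\alpha a^2}{1-\varepsilon y}-\ln(1+y)-\frac{\ln(1-\varepsilon y)}\varepsilon.\tag{16}$$

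(a) If $y\le0$, then $-\ln(1-\varepsilon y)\le\varepsilon y+\varepsilon^2y^2/2$ and $y^2/2\le\psi(y)$. Hence (16) is at most $\alpha[a^2+\psi(y)]$.

(b) Put $z=\varepsilon^{1/4}\le1/2$, and note that $\alpha/(1-z)\le1+3z$. We define $\rho^\circ$ as a product over coordinates.

If $y\le z^{-2}$, use $\mathcal N(a,1+y)$. Part (a) covers $y\le0$. For $y>0$, we have $\varepsilon y\le z^2\le1/4$, so $-\ln(1-\varepsilon y)\le\varepsilon y+\varepsilon^2y^2$. Since $y^2\le2(1+y)\psi(y)$, expression (16) is at most
$$\frac{\alpha a^2}{1-z^2}+(1+2z^4+2z^2)\psi(y)\le(1+3z)[a^2+\psi(y)].$$

If $y>z^{-2}$, put $h=\sqrt{a^2+y}$ and use the mixture of $\mathcal N(\pm h,1)$ with weights $(1\pm a/h)/2$. It has mean $a$ and variance $1+y$. By convexity of the $L^\alpha$ norm, its Rényi divergence from $\mathcal N(0,1)$ is at most $\alpha h^2/2$. Finally, $\ln(1+y)\le\sqrt y\le zy$, so $h^2\le[a^2+\psi(y)]/(1-z)$. ∎

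*Proof of Proposition 5.2*:

Almost surely, there are a model $W_0$ with $\hat R(W_0)=0$ and a unit row vector $w$ orthogonal to all the $x_i$. Let $A_0$ be a ball around $W_0$ on which $\hat R\le1$, and put $A_h=A_0+hw$. Then $\hat R\le1$ on $A_h$.

The prior density is proportional to $(1+\|W\|^2)^{-(m+2)/2}$. Thus $\pi(A_h)\ge c_Sh^{-(m+2)}$ for large $h$, where $c_S>0$ does not depend on $h$. Define
$$\rho_h=(1-h^{-1})\,\pi(\cdot\mid A_0)+h^{-1}\pi(\cdot\mid A_h).$$
For $\alpha=1+1/(m+1)$, we have $(m+2)(\alpha-1)=\alpha$. Once the two balls are disjoint,
$$\mathbb E_\pi\big[(d\rho_h/d\pi)^\alpha\big]\le\pi(A_0)^{1-\alpha}+h^{-\alpha}\pi(A_h)^{1-\alpha}\le\pi(A_0)^{1-\alpha}+c_S^{1-\alpha}.$$
On the other hand, $R(W)\ge\|W-W^*\|^2$, so $\mathbb E_{\rho_h}R\ge(1-o(1))h\to\infty$. ∎

## Appendix B. Related Works

The closest results are the regression bounds [1, 3, 4] and the Chernoff bounds [6, 7] discussed in Sections 1 and 2. Haddouche and Guedj [14] allow heavy-tailed losses, but their bound retains a population second moment. Hellström and Guedj [13] identify near-optimal comparators when the loss is dominated by a specified family, such as gamma laws. In our setting the shape of the loss is unknown, varies with $W$, and must be certified from the same sample. Catoni and Giulini [15] give dimension-free bounds for robust estimators under moment assumptions. Zhou et al. [16] give sharp single-output Gaussian bounds in terms of Gaussian widths.

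Up to normalization, $\hat F^2$ is the estimator of $\operatorname{tr}\Sigma^2$ of Bai and Saranadasa [17]. Blanchard and Fermanian [18] and Wang [19] give finite-sample estimates of covariance norms for use in tests of means. Our application needs confidence levels that can be far smaller than $e^{-m}$, which is the purpose of Lemma A.1.

Several proof devices come from earlier work. Turning a pointwise bound into a variable with an exponential tail follows [6], and the Rényi change of measure follows [12]. The moment bound (8) is classical and also appears in [7]. Herbst's argument is presented in [8]. Construction 4 uses Ingster's second-moment method [20]. For $\Sigma=I_p$, its scale $\sqrt{p/m}$ is the known detection scale for a covariance spike [21].

## Appendix C. Conclusions and Discussions

Under the assumption of [1], the oracle term can be replaced by three statistics of the residuals, for any prior and in any dimension. When the complexity is large but small compared with $m$, not knowing the distribution costs nothing to first order. At larger complexities the unavoidable cost is $b(e^u-1)+s(e^{2u}-1)$, which produces the threshold $\frac m2\ln r$.

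**Limitations.** The proofs use Gaussian residuals, so they do not cover the binary data in the linear autoencoder application of [1]. The lower bound holds for every residual law, but it uses a particular finite prior and a large input dimension. Structured priors or low-dimensional inputs may allow better bounds. The constants $3$ and $26$ are not optimized. The posterior averages in (4) may require numerical integration, and we have not evaluated the bound experimentally.
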